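\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ones}{\mathbf{1}}

\title{\bf The Support Size of Optimal Partial Gromov--Wasserstein Couplings for Finite Metric Spaces and Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
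Optimal transport between two $n$-point measures always has a solution with at most $2n-1$ nonzero entries. The same bound is known for Gromov--Wasserstein problems under a negative-type hypothesis, which the Wasserstein distance between Gaussian components need not satisfy. We study the balanced and partial problems with loss $|d_{\X}^q-d_{\Y}^q|^p$ for arbitrary finite metrics. If $q=1$, or if $p=q=2$, we prove that some optimal coupling has at most $n^{4/3}+n$ nonzero entries. The exponent $4/3$ is attained by unique minimizers for metric spaces when $p=q=2$, and for Gaussian mixtures when $q=1$ and $p\geq8$. For $p=2$ and $q=1$, every optimal coupling has at most $n^{6/5}+n$ nonzero entries, and the exponent $6/5$ is attained by a nonunique minimizer. Finally, partial mixture Gromov--Wasserstein couplings admit no dimension-free linear bound for any $p,q\geq1$. For $p=q=2$, we construct equally weighted $n$-component mixtures whose unique optimal coupling has at least $(n/2)^{13/12}$ nonzero entries. Our Gaussian examples have dimension exponential in $n$.
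\end{abstract}

\section{Introduction}\label{sec:introduction}

Sparsity is one of the basic structural properties of discrete optimal transport. Let $a\in\RR^K$ and $b\in\RR^L$ be probability vectors, and let $\Pi(a,b)$ be the polytope of their couplings. A linear cost attains its minimum at a vertex of $\Pi(a,b)$, and the support of a vertex is a forest. Hence, some optimal coupling satisfies
\begin{equation}\label{eq:linear-bound}
  \|\omega\|_0\leq K+L-1,
\end{equation}
where $\|\omega\|_0$ is the number of nonzero entries of $\omega$. For the mixture Wasserstein distance \cite{chen2019,delon2020}, the vectors $a$ and $b$ are the weights of two Gaussian mixtures, and \eqref{eq:linear-bound} bounds the number of Gaussian components of an optimal plan.

The Gromov--Wasserstein (GW) problem \cite{memoli2011} compares two metric spaces $\X$ and $\Y$ by minimizing, for $p,q\geq1$, the quadratic form
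\begin{equation}\label{eq:Q}
  \Q(\omega)=\sum_{i,k\in\X}\sum_{j,l\in\Y}\ell\bigl(d_{\X}(i,k),d_{\Y}(j,l)\bigr)\omega_{ij}\omega_{kl},
  \qquad \ell(x,y)=|x^q-y^q|^p.
\end{equation}
M\'emoli's original distances correspond to $q=1$. Salmona, Delon, and Desolneux \cite{salmona2023} took $\X$ and $\Y$ to be the sets of components of two Gaussian mixtures, equipped with the distance $W_2$. Yachimura and Zou \cite{yachimura2026} combined this construction with the partial GW distance of Bai et al.~\cite{bai2025}. Their partial mixture GW distance is defined for all $p,q\geq1$. For $p=q=2$, they convert an optimal coupling $\omega$ into a continuous plan and a barycentric projection map, using one affine map for each nonzero entry of $\omega$. The size of these objects is therefore $\|\omega\|_0$, and one may ask whether it can be taken linear in the number of components, as in \eqref{eq:linear-bound}.

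The answer is positive when the problem is concave. If $p=2$ and both $d_{\X}^q$ and $d_{\Y}^q$ are of negative type, that is, conditionally negative semidefinite, then $\Q$ is concave on $\Pi(a,b)$ \cite{maron2018,sejourne2021}. Vayer \cite{vayer2026} develops the consequences of this fact, including the existence of sparse optimal couplings, and asks how far one can go without the hypothesis. He gives nonnegative matrices with zero diagonal for which no permutation is optimal, and general cost matrices for which the product coupling is the only minimizer. A related gap between bijections and fractional overlays of graphs appears in \cite{pikhurko2010}, and the structure of optimal plans in Euclidean spaces is studied in \cite{dumont2025}. For arbitrary metrics, we know of no earlier subquadratic upper bound on the support and of no superlinear lower bound. This is the relevant setting for mixtures, since $W_2^2$ is of negative type on Gaussians with commuting covariances, but not on all Gaussians.

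In this paper, we show that the size of the support is governed by the extremal theory of graphs without short cycles. All statements below hold for the balanced problem and for the partial problem with any penalty $\lambda>0$, and $n$ is the number of points of each space.

We first prove upper bounds without any assumption on the metrics. Every local minimizer has at most $n^{3/2}+n$ nonzero entries. The bound improves to $n^{4/3}+n$ if $q=1$, and to $n^{6/5}+n$ if $(p,q)=(2,1)$. For $p=2$ and $q\leq2$, some minimizer has at most $n^{4/3}+n$ nonzero entries.

We next show that the exponents $4/3$ and $6/5$ occur. For $p=q=2$, and for $q=1$ with $p\geq3$, there are metric spaces whose unique optimal coupling has at least $(n/2)^{4/3}$ nonzero entries. For $(p,q)=(2,1)$, there is a nonunique optimal coupling with at least $(n/2)^{6/5}$ nonzero entries. Apart from a matching, the supports are the incidence graphs of generalized quadrangles and generalized hexagons.

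We then carry out the construction with Gaussian components in dimension $2^{n/2}$. For $q=1$ and $p\geq8$, this shows that $4/3$ is also the exact exponent for the partial mixture GW distance. For every $p,q\geq1$, it gives a unique minimizer whose support grows like a power of $n$ larger than one. For $p=q=2$, the exponent obtained is $13/12$, which does not match the upper bound $4/3$.

Section~\ref{sec:preliminaries} fixes the notation and states the results that we quote. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the extremal metric spaces, and Section~\ref{sec:gaussian} treats Gaussian mixtures. Section~\ref{sec:conclusions} lists the cases that remain open.

\section{Preliminaries}\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_1,e_2,\ldots$ for the coordinate vectors, and $\ones_S$ for the indicator of a set or condition $S$.

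\subsection{Partial Gromov--Wasserstein problems}

Let $\X$ and $\Y$ be finite metric spaces carrying probability vectors $a$ and $b$ with positive entries. Let $\Pi_{\leq}(a,b)$ be the set of nonnegative matrices whose row and column sums are bounded by $a$ and $b$, and let $|\omega|$ be the total mass of $\omega$. For $0<\lambda<\infty$, the partial GW problem of \cite{bai2025} is
\begin{equation}\label{eq:pgw}
  \min_{\omega\in\Pi_{\leq}(a,b)}\left\{\Q(\omega)+2\lambda\bigl(1-|\omega|^2\bigr)\right\}.
\end{equation}
For $\lambda=\infty$, we interpret \eqref{eq:pgw} as the balanced problem of minimizing $\Q$ over $\Pi(a,b)$.

The partial mixture GW problem of \cite{yachimura2026} is \eqref{eq:pgw} for the sets of distinct components of two Gaussian mixtures, with the mixture weights and the metric given by
\begin{equation}\label{eq:w2}
  W_2^2\bigl(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\bigr)
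  =\|m-m'\|^2+\Tr\bigl(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\bigr).
\end{equation}

We need the following form of the large-penalty property in \cite{bai2025,yachimura2026}.

\begin{lem}\label{lem:penalty}
If $2\lambda$ is larger than every coefficient of $\Q$ in \eqref{eq:Q}, then the partial and balanced problems have the same minimizers.
\end{lem}

\begin{proof}
Suppose that $|\omega|<1$. Adding the normalized product of the residual marginals gives $\overline\omega\in\Pi(a,b)$ with $\overline\omega\geq\omega$. Up to a constant, the objective in \eqref{eq:pgw} is a quadratic form with negative coefficients. Hence, its value at $\overline\omega$ is smaller than its value at $\omega$.
\end{proof}

Multiplying both metrics by a common factor does not change the balanced minimizers, and for Gaussian mixtures it amounts to a dilation. By Lemma~\ref{lem:penalty}, it therefore suffices to construct our examples for $\lambda=\infty$.

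\subsection{Graphs of large girth and small metric spaces}

The girth of a graph is the length of its shortest cycle, and it is infinite for a forest.

\begin{thm}[Alon, Hoory, and Linial \cite{alon2002}]\label{thm:moore}
A graph with average degree $\overline d\geq2$ and girth at least $2k+2$ has at least $2\sum_{i=0}^{k}(\overline d-1)^i$ vertices. In particular, a graph with at most $2n$ vertices and girth at least $2k+2$ has at most $n^{1+1/k}+n$ edges.
\end{thm}

\begin{thm}[Benson \cite{benson1966}; Lazebnik, Ustimenko, and Woldar \cite{lazebnik1995}]\label{thm:graphs}
Set $h(2)=3$, $h(3)=5$, and $h(R)=3R-3$ for $R\geq4$. For each integer $R\geq2$, there are $\Delta$-regular bipartite graphs with arbitrarily large $\Delta$, girth at least $4R$, and $N\leq\Delta^{h(R)}$ vertices on each side.
\end{thm}

For $R=2,3$, these are the incidence graphs of generalized quadrangles and hexagons, with $\Delta=s+1$ and $N=1+s+\cdots+s^{2R-1}$ for a prime power $s$. For odd $k$ and a prime power $\Delta$, the graphs of \cite{lazebnik1995} have girth at least $k+5$ and $N\leq\Delta^{k-\lfloor(k+2)/4\rfloor+1}$. The case $R\geq4$ corresponds to $k=4R-5$.

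For a nonempty proper subset $S$ of a finite set, the cut semimetric is $\delta_S(i,k)=(\ones_S(i)-\ones_S(k))^2$. If the set has five points and $|S|=2$, we also put
\begin{equation*}
  \beta_S(i,k)=2\cdot\ones_{i\neq k}-\delta_S(i,k),
\end{equation*}
which is the path metric of the complete bipartite graph $K_{2,3}$. We use the classical description of the extreme rays of small metric cones.

\begin{thm}[see \cite{avis1980,deza1997}]\label{thm:five}
Every metric on at most four points is a nonnegative combination of cut semimetrics. Every metric on five points is a nonnegative combination of cut semimetrics and of the metrics $\beta_S$.
\end{thm}

\section{Upper Bounds for the Support}\label{sec:upper}

The support graph of $\omega$ is the bipartite graph on $\X\sqcup\Y$ whose edges are the pairs $(i,j)$ with $\omega_{ij}>0$. We bound its number of edges by excluding short cycles.

\subsection{Variations along cycles}

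An alternating vector of a cycle in the complete bipartite graph on $\X\sqcup\Y$ is a matrix $\xi$ that takes the values $1$ and $-1$ alternately along the cycle and vanishes elsewhere. Its row and column sums are zero.

\begin{lem}\label{lem:variation}
Let $\omega$ be a local minimizer of \eqref{eq:pgw}, and let $\xi$ be an alternating vector of a cycle in its support graph. Then $\Q(\xi)\geq0$. If $\omega$ has the smallest support size among all global minimizers, then $\Q(\xi)>0$.
\end{lem}

\begin{proof}
For small $|t|$, the matrix $\omega+t\xi$ is feasible and has the same marginals as $\omega$. Along this line, the objective is a polynomial of degree at most two, with $t^2$-coefficient $\Q(\xi)$. Local minimality implies that the linear coefficient vanishes and that $\Q(\xi)\geq0$. If $\Q(\xi)=0$, the objective is constant along the line. Increasing $t$ until an entry vanishes then gives a feasible matrix with the same value and a smaller support.
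\end{proof}

\begin{prop}\label{prop:short}
Let $\xi$ be an alternating vector of a cycle.
\begin{enumerate}[label=\textup{(\roman*)}]
  \item If the cycle has length four, then $\Q(\xi)<0$.
  \item If the cycle has length six and $q=1$, then $\Q(\xi)<0$.
  \item If the cycle has length six, $p=2$, and $q\leq2$, then $\Q(\xi)\leq0$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), let $x,y>0$ be the distances between the two vertices of the cycle in $\X$ and in $\Y$, respectively. Then
\begin{equation*}
  \Q(\xi)=4\bigl(|x^q-y^q|^p-x^{pq}-y^{pq}\bigr)<0.
\end{equation*}

For (ii), label the vertices by $\mathbb Z/3\mathbb Z$ so that $\xi$ equals $1$ on $(i_s,j_{s+1})$ and $-1$ on $(i_s,j_{s-1})$. Set $x_s=d_{\X}(i_{s-1},i_{s+1})$ and $y_s=d_{\Y}(j_{s-1},j_{s+1})$. There are six pairs of edges with equal signs, three pairs of opposite edges, and six pairs of adjacent edges. They give
\begin{equation}\label{eq:hexagon}
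  \frac12\Q(\xi)=\sum_{s\neq t}|x_s-y_t|^p-\sum_s\bigl(|x_s-y_s|^p+x_s^p+y_s^p\bigr).
\end{equation}
For $x>0$ and $y\geq0$, define $\psi_x(y)=x^p-\max\{x-y,0\}^p$. For $x,y>0$, we have
\begin{equation*}
  |x-y|^p=x^p+y^p-\psi_x(y)-\psi_y(x).
\end{equation*}
Substituting this into \eqref{eq:hexagon}, we obtain
\begin{align*}
  -\frac12\Q(\xi)
  &=\sum_s\bigl(\psi_{x_s}(y_{s-1})+\psi_{x_s}(y_{s+1})-\psi_{x_s}(y_s)\bigr)\\
  &\quad+\sum_s\bigl(\psi_{y_s}(x_{s-1})+\psi_{y_s}(x_{s+1})-\psi_{y_s}(x_s)\bigr).
\end{align*}
The function $\psi_x$ is concave and nondecreasing, and it vanishes only at zero. In particular, it is subadditive. By the triangle inequalities, all six summands are nonnegative. The summand in the first line with the smallest $y_s$ is positive, since $\psi_{x_s}(y_s)\leq\psi_{x_s}(y_{s-1})$ and $\psi_{x_s}(y_{s+1})>0$. This proves (ii).

For (iii), the functions $d_{\X}^{q/2}$ and $d_{\Y}^{q/2}$ are metrics, and every three-point metric embeds in the Euclidean plane. Thus, on the vertices of the cycle, $d_{\X}(i,k)^q=\|u_i-u_k\|^2$ and $d_{\Y}(j,l)^q=\|v_j-v_l\|^2$ for suitable $u_i,v_j\in\RR^2$. Since the row and column sums of $\xi$ vanish,
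\begin{equation*}
  \Q(\xi)=-2\sum_{i,j,k,l}\|u_i-u_k\|^2\|v_j-v_l\|^2\xi_{ij}\xi_{kl}
  =-8\Bigl\|\sum_{i,j}\xi_{ij}u_iv_j^\top\Bigr\|^2\leq0.\qedhere
\end{equation*}
\end{proof}

For $(p,q)=(2,1)$, two more lengths can be excluded, although five-point metrics need not be of negative type.

\begin{prop}\label{prop:long}
Let $p=2$ and $q=1$. If $\xi$ is an alternating vector of a cycle of length eight or ten, then $\Q(\xi)<0$.
\end{prop}

\begin{proof}
Let the length be $2k$. We restrict both spaces to the cycle and label each of them by $\mathbb Z/k\mathbb Z$ so that $\xi=\sum_s(e_s-e_{s+1})e_s^\top$. For symmetric matrices $x$ and $y$, define
\begin{equation*}
  B(x,y)=\Tr(\xi^\top x\,\xi y).
\end{equation*}
Since $\xi$ has zero row and column sums, $\Q(\xi)=-2B(d_{\X},d_{\Y})$. The roles of the two spaces are symmetric.

We first evaluate $B$ on the generators in Theorem~\ref{thm:five}. Let $x$ be a semimetric. For a cut $\delta_T$, we have
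\begin{equation*}
  B(x,\delta_T)=-2w_T^\top x\,w_T,\qquad w_T=\xi\ones_T,\qquad (w_T)_s=\ones_T(s)-\ones_T(s-1).
\end{equation*}
The nonzero entries of $w_T$ alternate between $1$ and $-1$ in cyclic order. As $k\leq5$, there are two or four of them. If they are at $s,t$, then $B(x,\delta_T)=4x_{st}$. If they are at $s,t,u,v$ in cyclic order, then
\begin{equation}\label{eq:quadrilateral}
\begin{aligned}
  \frac12B(x,\delta_T)&=(x_{st}+x_{tu}-x_{su})+(x_{sv}+x_{vu}-x_{su})\\
  &\quad+(x_{ts}+x_{sv}-x_{tv})+(x_{tu}+x_{uv}-x_{tv}).
\end{aligned}
\end{equation}
In both cases, $B(x,\delta_T)\geq0$. By symmetry, $B(\delta_S,y)\geq0$ for every semimetric $y$. If $k=5$, then $\beta_S$ agrees with $-2(\Id-\ones_S\ones_S^\top)$ as a bilinear form on vectors with zero sum. Hence,
\begin{equation}\label{eq:k23}
  \frac14B(\beta_S,\beta_T)=\|\xi\|^2-\|\xi^\top\ones_S\|^2-\|\xi\ones_T\|^2+(\ones_S^\top\xi\ones_T)^2\geq10-4-4>0.
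\end{equation}
Theorem~\ref{thm:five} and bilinearity now give $B(d_{\X},d_{\Y})\geq0$.

Suppose that equality holds. By \eqref{eq:k23}, at least one of the two decompositions contains only cuts. We may assume that $d_{\Y}$ is a positive combination of cuts $\delta_T$, each of which satisfies $B(d_{\X},\delta_T)=0$. Since $d_{\X}$ is positive off the diagonal, each corresponding $w_T$ has four nonzero entries, and all four brackets in \eqref{eq:quadrilateral} vanish for $x=d_{\X}$. In particular, each diagonal of the quadrilateral $s,t,u,v$ is strictly longer than each of its sides.

A cut is determined by the support of $w_T$, and the cuts occurring in $d_{\Y}$ must separate all $k$ points. For $k=4$, only one cut is available, which is impossible. For $k=5$, at least three cuts are needed. Each of their quadrilaterals omits one index, and two of the omitted indices are nonadjacent in $\mathbb Z/5\mathbb Z$. After a rotation, they are $5$ and $2$. The quadrilateral $1,2,3,4$ gives $d_{\X}(1,3)>d_{\X}(1,4)$, whereas the quadrilateral $1,3,4,5$ gives the opposite inequality. This contradiction proves $B(d_{\X},d_{\Y})>0$.
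\end{proof}

\subsection{Support estimates}

\begin{thm}\label{thm:upper}
Let $\X$ and $\Y$ be metric spaces with at most $n$ points each and arbitrary weights. Let $p,q\geq1$ and $\lambda\in(0,\infty]$. The problem \eqref{eq:pgw} has the following properties:
\begin{enumerate}[label=\textup{(\roman*)}]
  \item Every local minimizer satisfies $\|\omega\|_0\leq n^{3/2}+n$.
  \item If $q=1$, then every local minimizer satisfies $\|\omega\|_0\leq n^{4/3}+n$.
  \item If $p=2$ and $q\leq2$, then some global minimizer satisfies $\|\omega\|_0\leq n^{4/3}+n$.
  \item If $p=2$ and $q=1$, then every local minimizer satisfies $\|\omega\|_0\leq n^{6/5}+n$.
\end{enumerate}
In particular, these bounds hold for Gaussian mixtures with at most $n$ components in any dimensions.
\end{thm}

\begin{proof}
In (iii), choose a global minimizer with the smallest support size. By Lemma~\ref{lem:variation} and Propositions~\ref{prop:short} and~\ref{prop:long}, the support graph has girth at least $6$, $8$, $8$, and $12$ in the four cases. Theorem~\ref{thm:moore} gives the estimates.
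\end{proof}

\section{Optimal Couplings with Large Support}\label{sec:lower}

Throughout this section, $G$ is a $\Delta$-regular bipartite graph with girth at least $4R$, where $\Delta,R\geq2$. Its sides $I$ and $J=\{1,\ldots,N\}$ have $N$ vertices each, and its edge set is $E$. We write $i\sim j$ for adjacency and $d_G$ for the graph distance, which may be infinite. Let $\mathcal B(G)$ be the set of doubly stochastic $I\times J$ matrices supported on $E$, and put
\begin{equation*}
  \pi^*=\Delta^{-1}\ones_E\in\mathcal B(G).
\end{equation*}
We first choose metrics on $I$ and $J$ for which $\pi^*$ minimizes the distortion over $\mathcal B(G)$. We then add points that force every optimal coupling between $I$ and $J$ to be supported on $E$.

\subsection{Radial metrics}

\begin{dfn}\label{dfn:radial}
Let $x_0=y_0=0$ and $x_s,y_s>0$ for $1\leq s\leq R$. Metrics $d_I$ and $d_J$ on $I$ and $J$ are radial with profiles $(x_s)$ and $(y_s)$ if
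\begin{equation*}
  d_I(i,k)=x_{\min\{d_G(i,k)/2,\,R\}},\qquad d_J(j,l)=y_{\min\{d_G(j,l)/2,\,R\}}.
\end{equation*}
\end{dfn}

We denote by $\Q_0$ the form \eqref{eq:Q} for $(I,d_I)$ and $(J,d_J)$. The next proposition shows that its Hessian on $\mathcal B(G)$ is a multiple of the identity. The operators $U$ and $V$ in the proof are the usual generators of the Hecke algebra from the theory of generalized polygons, and $U=V=-1$ is its Steinberg character; see \cite{kilmoyer1973}.

\begin{prop}\label{prop:radial}
For radial metrics and every $\pi\in\mathcal B(G)$,
\begin{equation}\label{eq:exact}
  \Q_0(\pi)=\Q_0(\pi^*)+\sigma\|\pi-\pi^*\|^2,
\end{equation}
where
\begin{equation}\label{eq:sigma}
  \sigma=\sum_{s=0}^{R-1}\bigl(\ell(x_s,y_s)+\ell(x_{s+1},y_{s+1})-\ell(x_s,y_{s+1})-\ell(x_{s+1},y_s)\bigr).
\end{equation}
\end{prop}

\begin{proof}
For $0\leq s,t\leq R$, set
\begin{equation*}
  c_{s,t}=\ell(x_s,y_t)-\ell(x_s,y_R)-\ell(x_R,y_t)+\ell(x_R,y_R).
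\end{equation*}
This vanishes if $s=R$ or $t=R$, and we extend it by zero to larger indices. We call $(d_G(i,k)/2,d_G(j,l)/2)$ the type of the pair of edges $e=(i,j)$ and $e'=(k,l)$. Define the symmetric $E\times E$ matrix $M$ by $M_{ee'}=c_{s,t}$ when $(e,e')$ has type $(s,t)$. The terms by which $c_{s,t}$ differs from the loss depend only on $(i,k)$ or only on $(j,l)$. Since the marginals are fixed, $\Q_0(\pi)-\langle\pi,M\pi\rangle$ is constant on $\mathcal B(G)$.

Let $U_{ee'}=1$ if $e$ and $e'$ are distinct and share their endpoint in $I$, and let $U_{ee'}=0$ otherwise. Define $V$ in the same way with $J$ in place of $I$. We claim that
\begin{equation}\label{eq:hecke}
\begin{aligned}
  M&=c_{0,0}\Id+\sum_{s=1}^{R-1}c_{s,s}\bigl((UV)^s+(VU)^s\bigr)\\
  &\quad+\sum_{s=0}^{R-2}\bigl(c_{s,s+1}(UV)^sU+c_{s+1,s}(VU)^sV\bigr).
\end{aligned}
\end{equation}
Together, the $(e,e')$ entries of the two alternating products with $r\geq1$ factors count the nonbacktracking walks with $r+1$ edges that begin with $e$ and end with $e'$. If $r\leq2R-2$, the girth assumption implies that such a walk is a shortest path. Consequently, $(e,e')$ has type $(s,s)$ if the walk is counted by $(UV)^s$ or $(VU)^s$. It has type $(s,s+1)$ for $(UV)^sU$ and type $(s+1,s)$ for $(VU)^sV$. Thus, each walk in \eqref{eq:hecke} carries the correct coefficient.

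It remains to check that a pair $e\neq e'$ of type $(s,t)$ with $s,t\leq R-1$ is counted exactly once. The union of $e$, $e'$, a shortest path from $i$ to $k$, and a shortest path from $j$ to $l$ is connected and has at most $4R-2$ edges. Hence, it is a tree. In this tree, the path that begins with $e$ and ends with $e'$ contains both shortest paths. If it has $r+1$ edges, then $r\leq2\max\{s,t\}\leq2R-2$, so it is counted. The union of any two counted paths from $e$ to $e'$ is again connected and has fewer than $4R$ edges. It is therefore a tree, and the two paths coincide. This proves \eqref{eq:hecke}.

Now let $\xi=\pi-\pi^*$. Its row and column sums vanish, which means that $U\xi=V\xi=-\xi$. By \eqref{eq:hecke},
\begin{equation*}
  M\xi=\Bigl(c_{0,0}+2\sum_{s=1}^{R-1}c_{s,s}-\sum_{s=0}^{R-2}(c_{s,s+1}+c_{s+1,s})\Bigr)\xi=\sigma\xi.
\end{equation*}
The last equality holds because replacing $\ell(x_s,y_t)$ by $c_{s,t}$ does not change the summands in \eqref{eq:sigma}. Since $\pi^*$ is constant on $E$, we have $\langle\pi^*,M\xi\rangle=\sigma\langle\pi^*,\xi\rangle=0$. Expanding $\langle\pi,M\pi\rangle$ gives \eqref{eq:exact}.
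\end{proof}

The summand with $s=0$ in \eqref{eq:sigma} is negative, as in Proposition~\ref{prop:short}(i). To compensate for it, we let the two profiles oscillate in opposite directions. For $1<r\leq2$ and $t>0$, set
\begin{equation}\label{eq:profiles}
  (x_1,x_2,x_3,\ldots)=t\,(r,1,r,\ldots),\qquad (y_1,y_2,y_3,\ldots)=(1,r,1,\ldots).
\end{equation}
These profiles define metrics, because the nonzero distances in each space differ by a factor of at most two. With $\rho=r^q$ and $\tau=t^q$, formula \eqref{eq:sigma} becomes
\begin{align*}
  \sigma&=|\tau\rho-1|^p-(\tau\rho)^p-1\\
  &\quad+(R-1)\bigl(|\tau\rho-1|^p+|\tau-\rho|^p-|\tau\rho-\rho|^p-|\tau-1|^p\bigr).
\end{align*}
We use two special cases. For $t=1$,
\begin{equation}\label{eq:sigma-one}
  \sigma=(2R-1)(\rho-1)^p-\rho^p-1.
\end{equation}
For $p>1$ and $R=2$,
\begin{equation}\label{eq:sigma-small}
  \lim_{t\to0}\frac{\sigma}{p\tau}=(\rho-1)(\rho^{p-1}-1)-\rho.
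\end{equation}

\subsection{Anchored extensions}

We now add distant points whose interaction with $I$ and $J$ produces a linear cost.

\begin{dfn}\label{dfn:anchors}
Fix metrics on $I$ and $J$ and a number $\eta>0$. An anchored extension is a family of metric spaces
\begin{equation*}
  \X_T=I\sqcup\{z_1,\ldots,z_N\},\qquad \Y_T=J\sqcup\{z_1,\ldots,z_N\},
\end{equation*}
defined for large $T$ and extending the given metrics, with the following properties:
\begin{enumerate}[label=\textup{(\alph*)}]
  \item In both spaces, the distance between $z_l$ and $z_m$ is $T\sqrt{l^2+m^2}$ for $l\neq m$.
  \item There are functions $f_l,g_l$ on $\{0,1\}$, depending on $T$, such that
  \begin{equation*}
    d_{\X_T}(i,z_l)=f_l(\ones_{i\sim l}),\qquad d_{\Y_T}(j,z_l)=g_l(\ones_{j=l})
  \end{equation*}
  for $i\in I$ and $j\in J$. Both $f_l(\epsilon)$ and $g_l(\epsilon)$ equal $Tl-\eta\epsilon+o(1)$ as $T\to\infty$.
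\end{enumerate}
\end{dfn}

We give weight $u>0$ to each point of $I$ and $J$ and weight $w>0$ to each anchor $z_l$, where $N(u+w)=1$.

\begin{prop}\label{prop:anchors}
Consider an anchored extension. Take $u=w$ if $q>1$, and take $u/w$ sufficiently small if $q=1$. For all sufficiently large $T$, the minimizers of the balanced problem between $\X_T$ and $\Y_T$ are exactly the matrices $u\pi\oplus w\,\Id$, where $\pi$ minimizes $\Q_0$ over $\mathcal B(G)$.
\end{prop}

\begin{proof}
We use the following elementary error bound twice. If a linear function $m$ is nonnegative on a polytope and its zero set $F$ in the polytope is nonempty, then there is a constant $C$ such that
\begin{equation}\label{eq:error-bound}
  \dist(\omega,F)\leq C\,m(\omega)
\end{equation}
on the polytope. Indeed, $C$ can be chosen so that this holds at the finitely many vertices, and the left-hand side is convex.

We first show that the anchors are matched identically, for any fixed $u$ and $w$. Let $m(\omega)$ be the mass of $\omega$ outside $(I\times J)\cup\{(z_l,z_l):1\leq l\leq N\}$, and let $F=\{\omega\in\Pi(a,b):m(\omega)=0\}$. After division by $T$, both metrics converge to the semimetric obtained by sending $I$ or $J$ to the origin and $z_l$ to $le_l\in\RR^N$. Thus, the coefficients of $T^{-pq}\Q$ converge to those of a form $\Q_\infty$ that vanishes on $F$.

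Conversely, if $\Q_\infty(\omega)=0$, then the support of $\omega$ induces an isometry of the set $\{0,e_1,2e_2,\ldots,Ne_N\}$. The sum of the squared distances from the point of norm $l$ to the other points is $(N-1)l^2+\sum_{k=1}^Nk^2$. These sums are distinct, so the isometry is the identity and $\omega\in F$.

If $m(\omega)\leq w/2$, then $\omega_{z_lz_l}\geq w/2$ for every $l$. Each pair counted by $m$ has the form $(z_l,y)$ with $y\neq z_l$, or $(x,z_l)$ with $x\neq z_l$. Its limiting loss against $(z_l,z_l)$ is at least one. Hence, $\Q_\infty(\omega)\geq(w/2)m(\omega)$. On the compact set where $m\geq w/2$, the form $\Q_\infty$ is positive. Therefore, $\Q_\infty\geq c\,m$ on $\Pi(a,b)$ for some $c>0$. Let $\omega'\in F$ be nearest to $\omega$. The Lipschitz constant of $T^{-pq}\Q-\Q_\infty$ on $\Pi(a,b)$ tends to zero, so \eqref{eq:error-bound} gives
\begin{equation*}
  T^{-pq}\bigl(\Q(\omega)-\Q(\omega')\bigr)\geq\bigl(c-o(1)\bigr)m(\omega)
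\end{equation*}
uniformly in $\omega$. For large $T$, every minimizer consequently belongs to $F$.

The elements of $F$ are the matrices $u\pi\oplus w\,\Id$ with $\pi$ doubly stochastic. Put $\phi_l(\epsilon,\epsilon')=\ell(f_l(\epsilon),g_l(\epsilon'))$. By Definition~\ref{dfn:anchors},
\begin{equation*}
  \Q(u\pi\oplus w\,\Id)=u^2\Q_0(\pi)+2uw\sum_{i,j}\pi_{ij}\sum_{l=1}^N\phi_l(\ones_{i\sim l},\ones_{j=l}).
\end{equation*}
On $\{0,1\}^2$, the function $\phi_l$ is the sum of an affine function and $-\kappa_l\epsilon\epsilon'$, where
\begin{equation}\label{eq:kappa}
\begin{aligned}
  \kappa_l&=\phi_l(1,0)+\phi_l(0,1)-\phi_l(0,0)-\phi_l(1,1)\\
  &=\bigl(2+o(1)\bigr)\bigl(q\eta(Tl)^{q-1}\bigr)^p.
\end{aligned}
\end{equation}
The second equality follows from property (b) and the mean value theorem. The affine parts contribute a constant, since the marginals of $\pi$ are fixed. Using $\sum_{i:i\sim j}\pi_{ij}=1-\sum_{i:i\not\sim j}\pi_{ij}$, we obtain
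\begin{equation}\label{eq:reduced}
  u^{-2}\Q(u\pi\oplus w\,\Id)=\mathrm{const}+\Q_0(\pi)+\frac{2w}{u}\sum_{i\not\sim j}\kappa_j\pi_{ij}.
\end{equation}

Let $\pi'\in\mathcal B(G)$ be nearest to $\pi$. By \eqref{eq:error-bound} and the Lipschitz continuity of $\Q_0$, there is a constant $C_0$, independent of $u$, $w$, and $T$, such that
\begin{equation*}
  |\Q_0(\pi)-\Q_0(\pi')|\leq C_0\sum_{i\not\sim j}\pi_{ij}.
\end{equation*}
Thus, every minimizer of \eqref{eq:reduced} lies in $\mathcal B(G)$ as soon as $(2w/u)\min_j\kappa_j>C_0$. By \eqref{eq:kappa}, this holds for large $T$ if $q>1$. If $q=1$, it holds for large $T$ provided that $4w\eta^p/u>C_0$. On $\mathcal B(G)$, the last term in \eqref{eq:reduced} vanishes, and the result follows.
\end{proof}

\subsection{Sharpness for metric spaces}

\begin{thm}\label{thm:lower}
Let $\lambda\in(0,\infty]$. In each case below, for infinitely many $n$, there are two weighted $n$-point metric spaces for which \eqref{eq:pgw} has the stated property.
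\begin{enumerate}[label=\textup{(\roman*)}]
  \item If $p=2$ and $7/5\leq q\leq2$, the weights are uniform, the minimizer is unique, and $\|\omega\|_0\geq(n/2)^{4/3}$.
  \item If $q=1$ and $p>1+\log_23$, the minimizer is unique and $\|\omega\|_0\geq(n/2)^{4/3}$.
  \item If $p=q=1$, some minimizer satisfies $\|\omega\|_0\geq(n/2)^{4/3}$.
  \item If $p=2$ and $q=1$, some minimizer satisfies $\|\omega\|_0\geq(n/2)^{6/5}$.
\end{enumerate}
For these parameters, the corresponding exponents in Theorem~\textup{\ref{thm:upper}(ii)--(iv)} are optimal.
\end{thm}

\begin{proof}
Take $R=2$ in (i)--(iii) and $R=3$ in (iv). Let $G$ be given by Theorem~\ref{thm:graphs}, and use the profiles \eqref{eq:profiles} with $r=2$.

In (i), take $t=1$. Then \eqref{eq:sigma-one} gives $\sigma=2(\rho^2-3\rho+1)$, which is positive because $\rho\geq2^{7/5}>(3+\sqrt5)/2$. In (ii), the limit in \eqref{eq:sigma-small} is $2^{p-1}-3>0$, so $\sigma>0$ for small $t$. In (iii) and (iv), take $t=1$. Then \eqref{eq:sigma-one} gives $\sigma=3-2-1=0$ and $\sigma=5-4-1=0$, respectively. By Proposition~\ref{prop:radial}, $\pi^*$ minimizes $\Q_0$ over $\mathcal B(G)$ in all cases, and it is the only minimizer in (i) and (ii).

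Set $\eta=\min\{t,1\}$ and $f_l(\epsilon)=g_l(\epsilon)=Tl-\eta\epsilon$ in Definition~\ref{dfn:anchors}. We check the triangle inequalities for large $T$. In a triangle with one anchor, two sides tend to infinity and differ by at most $\eta$, while the third side is fixed and at least $\eta$. A triangle with two or three anchors converges, after division by $T$, to a nondegenerate Euclidean triangle. Hence, we have an anchored extension.

By Proposition~\ref{prop:anchors}, $\omega=u\pi^*\oplus w\,\Id$ is a balanced minimizer, and it is unique in (i) and (ii). The spaces have $n=2N$ points, and
\begin{equation}\label{eq:count}
  \|\omega\|_0=N\Delta+N\geq(n/2)^{1+1/h(R)}.
\end{equation}
Rescaling and Lemma~\ref{lem:penalty} give the result for finite $\lambda$.
\end{proof}

\begin{rem}\label{rem:entropy}
In cases \textup{(iii)} and \textup{(iv)}, every $\pi\in\mathcal B(G)$ gives a minimizer, so sparse minimizers also exist. Since $\pi^*$ is constant on $E$, the coupling in \eqref{eq:count} is the unique minimizer of maximal entropy. The argument of \textup{\cite[Proposition~4.2]{yachimura2026}} shows that it is the one selected by vanishing entropic regularization. For $(p,q)=(2,1)$, the choice $R=4$ gives $\sigma=2$ and hence a unique minimizer with at least $(n/2)^{10/9}$ nonzero entries.
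\end{rem}

\section{Large Supports between Gaussian Mixture Models}\label{sec:gaussian}

The metrics \eqref{eq:profiles} take only two nonzero values. We show that any pattern of two sufficiently close distances is realized by Gaussian measures. The covariances encode this pattern, which leaves the means available for the anchors.

\subsection{Gaussian realization of two-distance spaces}

We use the standard representation of a graph by involutions that pairwise commute or anticommute; see \cite{gastineau1982}.

\begin{lem}\label{lem:embedding}
Every $N$-point metric space whose nonzero distances belong to $\{1,13/10\}$ is isometric to a set of centered nondegenerate Gaussian measures on $\RR^{2^N}$, equipped with $W_2$. Their covariance matrices can be chosen to have the same eigenvalues, with the same multiplicities.
\end{lem}

\begin{proof}
Label the points by $1,\ldots,N$, and let $d$ be the metric. Put
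\begin{equation*}
  X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\end{equation*}
and let $X_i$ and $Z_i$ denote these matrices acting on the $i$-th factor of $(\RR^2)^{\otimes N}$. Define
\begin{equation*}
  S_i=X_i\prod_{k<i,\ d(i,k)=1}Z_k,\qquad \Sigma_i=2^{-N}(\Id+\theta S_i),\qquad 0<\theta<1.
\end{equation*}
Each $S_i$ is a symmetric involution with trace zero. Thus, the matrices $\Sigma_i$ are positive definite, have trace one, and have the same eigenvalues and multiplicities. For $i\neq k$, we have $\Tr(S_iS_k)=0$. Moreover, $S_i$ and $S_k$ anticommute if $d(i,k)=1$ and commute otherwise. By \eqref{eq:w2}, the squared distance between $\mathcal N(0,\Sigma_i)$ and $\mathcal N(0,\Sigma_k)$ is $2-2F_{ik}$, where
\begin{equation*}
  F_{ik}=\Tr\bigl((\Sigma_i^{1/2}\Sigma_k\Sigma_i^{1/2})^{1/2}\bigr).
\end{equation*}

If $S_i$ and $S_k$ commute, the trace identities show that their four joint eigenspaces have equal dimension. Therefore,
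\begin{equation*}
  F_{ik}=\frac14\bigl(\sqrt{1+\theta}+\sqrt{1-\theta}\bigr)^2=\frac{1+\sqrt{1-\theta^2}}{2}.
\end{equation*}
If they anticommute, let $v$ range over an orthonormal basis of $\ker(S_i-\Id)$. The pairs $(v,S_kv)$ split the space into $2^{N-1}$ orthogonal planes, on which $S_i$ and $S_k$ act as $Z$ and $X$. For a positive definite $2\times2$ matrix $A$, one has $\Tr(A^{1/2})=(\Tr A+2\sqrt{\det A})^{1/2}$. Hence,
\begin{equation*}
  F_{ik}=\frac12\sqrt{2+2(1-\theta^2)}=\sqrt{1-\theta^2/2}.
\end{equation*}
The ratio of the squared distances in the commuting and anticommuting cases is
\begin{equation*}
  \frac{1-\sqrt{1-\theta^2}}{2-2\sqrt{1-\theta^2/2}}=\frac{1+\sqrt{1-\theta^2/2}}{1+\sqrt{1-\theta^2}}.
\end{equation*}
It tends to $1$ as $\theta\to0$ and to $1+1/\sqrt2>(13/10)^2$ as $\theta\to1$. We choose $\theta$ so that it equals $(13/10)^2$ and apply a dilation.
\end{proof}

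\subsection{Lower bounds for the partial mixture Gromov--Wasserstein problem}

\begin{thm}\label{thm:gaussian}
Let $p,q\geq1$. There is $\alpha=\alpha(p,q)>1$ with the following property. For every $\lambda\in(0,\infty]$ and infinitely many even $n$, there are two Gaussian mixtures on $\RR^{2^{n/2}}$, each with $n$ distinct nondegenerate components, whose partial mixture Gromov--Wasserstein problem has a unique minimizer $\omega$, and
\begin{equation*}
  \|\omega\|_0\geq(n/2)^{\alpha}.
\end{equation*}
If $q>1$, the weights are uniform. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
  \item If $q=1$ and $p\geq8$, one can take $\alpha=4/3$, and no larger exponent is possible in any dimension.
  \item If $p=q=2$, one can take $\alpha=13/12$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the profiles \eqref{eq:profiles} with $r=13/10$ and choose $R$ and $t$ so that $\sigma>0$. For general $p$ and $q$, this holds by \eqref{eq:sigma-one} for $t=1$ and sufficiently large $R=R(p,q)$. In (i), take $R=2$ and small $t$. Indeed, since $1.3^7>6$, the limit in \eqref{eq:sigma-small} is larger than $0.3\cdot5-1.3>0$. In (ii), take $R=5$ and $t=1$. Then $\rho=1.69$ and
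\begin{equation*}
  \sigma=9\cdot0.69^2-1.69^2-1=0.4288>0.
\end{equation*}
We set $\alpha=1+1/h(R)$, which equals $4/3$ in (i) and $13/12$ in (ii).

Let $G$ be given by Theorem~\ref{thm:graphs}. By Lemma~\ref{lem:embedding} and a dilation, the radial metrics on $I$ and $J$ are realized by centered Gaussians on $\RR^{2^N}$ with covariances $(\Sigma_i)_{i\in I}$ and $(\Sigma'_j)_{j\in J}$. Within each family, the eigenvalues and multiplicities are the same. For $\eta,T>0$, define
\begin{equation*}
  \mu_i=\mathcal N\Bigl(\eta\sum_{l:\,i\sim l}e_l,\Sigma_i\Bigr),\qquad
  \nu_j=\mathcal N(\eta e_j,\Sigma'_j),\qquad
  z_l=\mathcal N(Tl\,e_l,\Id).
\end{equation*}
The source mixture has components $\mu_i$ and $z_l$, and the target mixture has components $\nu_j$ and $z_l$.

Two distinct vertices of $I$ have exactly one common neighbor if their graph distance is two, and none otherwise. By \eqref{eq:w2}, the $W_2$ metrics on $(\mu_i)$ and $(\nu_j)$ are therefore radial, with profiles
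\begin{equation*}
  \sqrt{x_s^2+2\eta^2(\Delta-\ones_{s=1})},\qquad \sqrt{y_s^2+2\eta^2},\qquad 1\leq s\leq R.
\end{equation*}
Since \eqref{eq:sigma} is continuous in the profiles, we can fix $\eta>0$ so small that $\sigma$ remains positive. By Proposition~\ref{prop:radial}, $\pi^*$ is then the unique minimizer of $\Q_0$ over $\mathcal B(G)$.

The anchors satisfy property (a) of Definition~\ref{dfn:anchors}. Furthermore,
\begin{align*}
  W_2^2(\mu_i,z_l)&=T^2l^2-2Tl\eta\,\ones_{i\sim l}+\eta^2\Delta+\|\Sigma_i^{1/2}-\Id\|^2,\\
  W_2^2(\nu_j,z_l)&=T^2l^2-2Tl\eta\,\ones_{j=l}+\eta^2+\|(\Sigma'_j)^{1/2}-\Id\|^2.
\end{align*}
The last terms depend only on the eigenvalues, so they are independent of $i$ and $j$. Taking square roots gives property (b). By Proposition~\ref{prop:anchors}, for the weights specified there and large $T$, the unique balanced minimizer is $u\pi^*\oplus w\,\Id$. Its support size satisfies \eqref{eq:count} with $n=2N$. A dilation and Lemma~\ref{lem:penalty} give the result for finite $\lambda$. Finally, the optimality in (i) follows from Theorem~\ref{thm:upper}(ii).
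\end{proof}

\begin{rem}\label{rem:plan}
For $p=q=2$, the continuous plan of \textup{\cite[Section~6.2]{yachimura2026}} contains one Gaussian coupling for each matched pair of components. These Gaussians are distinct, because their pairs of marginals are distinct. For the mixtures in Theorem~\textup{\ref{thm:gaussian}(ii)}, the plan thus has at least $(n/2)^{13/12}$ components, whichever alignment matrix is used. Half of the source components are split equally among at least $(n/2)^{1/12}$ targets each, although all weights are equal.
\end{rem}

\begin{rem}\label{rem:stability}
The examples with a unique minimizer are stable. If the distances are perturbed slightly and the weights are kept fixed, then compactness shows that every new minimizer is close to the original one. Its support therefore contains the original support. In particular, a genericity assumption on the means and covariances does not restore \eqref{eq:linear-bound}.
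\end{rem}

\section{Conclusions}\label{sec:conclusions}

Balanced and partial GW problems between arbitrary finite metric spaces have minimizers of subquadratic support, because short cycles in the support can be removed. For $p=q=2$, the worst-case size of the sparsest minimizer has exponent exactly $4/3$. For $(p,q)=(2,1)$, the largest possible support of a minimizer has exponent exactly $6/5$. The lower bounds come from the identity \eqref{eq:exact}, which reduces convexity on a large face of the coupling polytope to the sign of the single number \eqref{eq:sigma}.

For Gaussian mixtures, the linear bound \eqref{eq:linear-bound} has no dimension-free analogue for any $p,q\geq1$, and the exact exponent is $4/3$ when $q=1$ and $p\geq8$. For $p=q=2$, we have only placed it in the interval $[13/12,4/3]$. We do not know whether superlinear supports can be forced in fixed or polynomially growing dimension. We also leave open whether the exponent $6/5$ is attained by a unique minimizer for $(p,q)=(2,1)$, and whether the exponent $3/2$ in Theorem~\ref{thm:upper}(i) is attained for some $p$ and $q$.

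\end{document}
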